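# From Scratch to Informed: How Much Prior Knowledge a Reconstruction Adversary Learns from DP-SGD

Claude

*Autonomous unpublished manuscript*

## Abstract

Reconstruction risk under Differential Privacy (DP) depends on what the adversary knows about the data. Riess et al. describe a "risk corridor" between an adversary who holds a candidate set and a from-scratch adversary who knows only the dimension. A training run, however, gives the latter many gradients from which to learn the missing prior. We ask how much of the corridor survives.

For $n$ records in dimension $N$, batch size $B$ and noise multiplier $\sigma$, the answer is governed by
$$K_*=\frac{n}{N\sigma^2}+\sqrt{\frac{nB}{N\sigma^2}}.$$
We prove a finite-sample bound for every distribution and every adaptively chosen architecture: an adversary ignorant of the data's orientation does essentially no better than projecting onto $6K_*$ principal components. We also construct an attack that learns its prior from the gradients and nearly matches this bound.

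For long runs with fixed noise, the corridor closes if and only if $nB/N\to\infty$. When $\sigma\to0$ and $\sigma^2\log n\to\infty$, its worst-case width is $\delta_\sigma(\log K_*)+o(1)$, where $\delta_\sigma(\varepsilon)$ is the privacy profile of the Gaussian mechanism. In particular, batch size one is not the worst case.

## I. Introduction

A server that controls a network's architecture can make each gradient a copy of the input [1]. Riess et al. [2] study this attack under DP-SGD. They give the adversary no knowledge of the data beyond its dimension and compute the error distribution of an unbiased reconstruction. They propose this as one end of a risk corridor, with candidate-set bounds [3] at the other. They work at batch size one, which they regard as the worst case, and note that their bounds do not cover learned priors.

The adversary may not need an outside source for such a prior. Each gradient reveals something about its record and something about the population. The adversary can accumulate the second kind of information, redesign the network, and attack later records as if it had been informed from the start.

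This paper determines when that happens. Our contributions are:

- **A guarantee for the whole run.** We bound the error of every from-scratch attack by the tail of the data's spectrum. The bound covers biased estimators, adaptive architectures and all batch sizes.
- **An attack that learns its prior.** With one change of architecture, it asymptotically matches the best informed attack up to a spectral tail at nearly the same rank.
- **The width of the corridor.** We find exactly when it vanishes at fixed noise, and its limiting shape at slowly vanishing noise.

Section II reviews earlier work and Section III defines the model. Section IV states the results, Section V draws consequences, and Section VI discusses limitations. Proofs are in the Appendix.

## II. Background

### A. Related work

Balle et al. [4] introduced reconstruction robustness, and Hayes et al. [3] sharpened it for DP-SGD. Cairney-Leeming et al. [5] prove entropy-based error bounds with a transition at the data's effective dimension. Bourne and Allison [6] give rate–distortion bounds for DP-SGD. These results hold against an adversary who knows the prior, so they cannot measure the protection that comes from not knowing it.

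The bounds of [2], like those of Guo et al. [7], center on unbiased estimation. Schwethelm et al. [8] show experimentally that an externally trained diffusion prior improves reconstruction. Our adversary has no external data.

Learning a prior from noisy observations is Robbins's empirical Bayes idea [9], which Kim et al. [10] apply to post-processing DP outputs. There the observation channel is fixed. Here the adversary also designs the channel, and competes with the best channel for the unknown prior.

The closest algorithmic work is locally private $k$-means. Chang et al. [11] reduce the dimension, estimate a histogram, and lift the solution back. Their additive error is $k^{O(1)}\sqrt{nN}$ up to logarithmic and privacy factors, with an exponent depending on the approximation ratio. We borrow this outline, but we must handle all encoders, and our width formula needs the exact power of the rank.

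Our attack also uses randomized range finding [12] and reduced-rank regression [13]. Our lower bound forecasts gradients from a small clean sample, a device Negrea et al. [14] used for generalization bounds. At $B=n$, the scale $n/(\sigma\sqrt N)$ is familiar from private PCA [15].

### B. Differential Privacy

We set the clipping norm to one. Let $\Phi$ be the standard normal distribution function. The Gaussian mechanism with unit sensitivity has the exact privacy profile [16]
$$\delta_\sigma(\varepsilon)=\mathbb E\,(1-e^{\varepsilon-\Lambda})_+,\qquad \Lambda\sim\mathcal N\!\left(\tfrac1{2\sigma^2},\tfrac1{\sigma^2}\right).$$
We use this formula for all real $\varepsilon$. The density of $\Lambda$ is at most $\sigma$, so
$$0\le \Phi\!\left(\tfrac1{2\sigma}-\sigma\varepsilon\right)-\delta_\sigma(\varepsilon)\le\sigma. \tag{1}$$
Logarithms are natural, $|\cdot|$ is the Euclidean norm, and $\mathbb B^N$ is the unit ball of $\mathbb R^N$.

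## III. Gradient Inversion over a Training Run

### A. A canonical example

Suppose each record is one of $J$ orthonormal templates. The linear layer of [2] releases $X+\sigma Z$, with $Z$ standard Gaussian. An adversary who knows the templates identifies $X$ once $1/(2\sigma^2)$ is well above $\log J$. One who does not know them sees a unit vector in noise of length $\sigma\sqrt N$.

Heuristically, learning a template takes a total signal-to-noise ratio of order $N$. Copies within a batch add in amplitude, and their number has second moment about $B/J+B^2/J^2$. Over $n/B$ steps, the templates should therefore be learnable when
$$\frac{n}{B\sigma^2}\left(\frac BJ+\frac{B^2}{J^2}\right)\gtrsim N.$$
This says $J\lesssim K_*$, where
$$K_*=K_1+K_2,\qquad K_1=\frac n{N\sigma^2},\qquad K_2=\sqrt{\frac{nB}{N\sigma^2}}.$$

### B. Threat model

Records $X_1,\dots,X_n$ are drawn independently from a distribution $\pi$ on $\mathbb B^N$. They form $T=n/B$ consecutive batches $I_1,\dots,I_T$. This includes sampling with replacement from a fixed dataset, in which case $\pi$ is uniform on the dataset and $n$ counts draws.

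An *attack* $\mathcal A$ has a random seed $\omega$ and any finite number $D$ of parameters. Before step $t$, it uses $\omega$ and earlier outputs to choose measurable *encoders* $\phi_i:\mathbb B^N\to\mathbb B^D$ for $i\in I_t$. It then observes
$$Y_t=\sum_{i\in I_t}\phi_i(X_i)+\sigma Z_t,\qquad Z_t\sim\mathcal N(0,I_D).$$
Every clipped gradient is an encoder. Conversely, every encoder is the gradient of the loss $\langle w,\phi(x)\rangle$.

The encoder may depend on the position in the batch, for example through masks chosen by the server. This does not affect the DP guarantee, and it is what allows the adversary to address a particular record when $B>1$.

After the run, the attack outputs $\hat X_1,\dots,\hat X_n$. Its error is
$$R(\mathcal A,\pi)=\frac1n\sum_{i=1}^n\mathbb E|\hat X_i-X_i|^2.$$
This is $N$ times the MSE of [2]. Guessing zero has error at most one.

### C. The two ends of the corridor

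An *informed* adversary chooses its attack knowing $\pi$. When $\pi$ is uniform on a dataset, it holds that dataset as a candidate set. Define
$$R^*(\pi)=\inf_\phi\ \mathbb E\big|X-\mathbb E[X\mid\phi(X)+\sigma Z]\big|^2,\qquad X\sim\pi.$$

**Proposition III.1.** *For all $n$ and $B$, $\inf_{\mathcal A}R(\mathcal A,\pi)=R^*(\pi)$.*

*Proof.* See Appendix A.

A from-scratch adversary must choose its attack without knowing $\pi$. We measure the corridor by the excess error this forces.

**Definition III.2.** The *width of the risk corridor* is
$$W=\inf_{\mathcal A}\ \sup_\pi\ \big[R(\mathcal A,\pi)-R^*(\pi)\big]\in[0,1].$$

For statements about a single distribution, let $U$ be a uniformly random orthogonal matrix, let $U\pi$ be the rotated distribution, and put
$$R_{\mathrm{fs}}(\pi)=\inf_{\mathcal A}\ \mathbb E_U\,R(\mathcal A,U\pi).$$
This adversary may know everything about $\pi$ except its orientation.

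## IV. Bounding the Value of Prior Knowledge

Let $\Sigma=\mathbb E XX^T$ have eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. For real $K\ge0$, define
$$\tau_\pi(K)=\min\{\operatorname{tr}(\Sigma(I-Q)):\ 0\preceq Q\preceq I,\ \operatorname{tr}Q\le K\}.$$
For integer $K$ this is $\sum_{j>K}\lambda_j$, the error of keeping $K$ principal components.

### A. What a from-scratch adversary cannot reconstruct

**Theorem IV.1.** *For all $n,N,B,\sigma$ and $\pi$,*
$$R_{\mathrm{fs}}(\pi)\ \ge\ \tau_\pi(6K_*)-\sqrt{6K_*/n}.$$

*Proof.* See Appendix B.

The last term is small whenever $N\sigma^2$ is large. A direct count of the information released would give a rank of order $K_2^2$. To replace this by $K_1+K_2$, the proof hands the adversary about $2K_2$ clean samples. These reveal few directions, yet they predict most of every batch sum.

The bound extends to success probabilities, in the spirit of reconstruction robustness.

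**Corollary IV.2.** *Let $0\le\eta<1$ and $K'=6K_*+9n/N$. For every attack, with data drawn from $U\pi$ and probability taken also over $U$,*
$$\frac1n\sum_i\mathbb P\big(|\hat X_i-X_i|^2\le\eta\big)\le\frac{1-\tau_\pi(K')+\sqrt{K'/n}}{1-\eta}.$$

*Proof.* See Appendix B.

### B. An attack that learns its prior

The remaining results concern sequences of parameters with
$$n/B\to\infty,\qquad \sigma=O(1),\qquad \sigma^2\log n\to\infty. \tag{2}$$
This includes every fixed noise multiplier and places no condition on $N$. Define
$$\Delta_\sigma(K)=\inf_{\varepsilon\ge0}\Big\{\Phi\!\left(\tfrac1{2\sigma}-\sigma\varepsilon\right)+\sqrt{e^\varepsilon/K}\Big\}.$$

**Theorem IV.3.** *Assume (2), and let $K\ge1$ be integers with $K=o(\sigma K_*)$. There is an attack $\mathcal A$, independent of $\pi$ and changing its architecture once, such that uniformly in $\pi$,*
$$R(\mathcal A,\pi)\le R^*(\pi)+\min\{\tau_\pi(K),\Delta_\sigma(K)\}+o(1).$$

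*Proof.* See Appendix C.

The attack spends a small fraction of the run learning the distribution of a random low-dimensional sketch of the data. It then installs a nearly optimal encoder for that sketch. Each later gradient also carries a faint copy of its record. Regressing these copies on the encoder's outputs produces a decoder in the original space.

The two theorems describe the from-scratch error for every distribution, up to a factor of two and the gap between the two ranks.

**Corollary IV.4.** *Under the same assumptions, uniformly in $\pi$,*
$$\max\{R^*(\pi),\tau_\pi(6K_*)\}-o(1)\ \le\ R_{\mathrm{fs}}(\pi)\ \le\ R^*(\pi)+\tau_\pi(K)+o(1).$$

*Proof.* See Appendix D.

For fixed $\sigma$, the ratio $K_*/K$ may grow arbitrarily slowly.

### C. The width of the corridor

**Theorem IV.5.** *Assume (2).*

1. *If $\sigma$ is fixed, then $W\to0$ if and only if $nB/N\to\infty$.*
2. *If $\sigma\to0$, then*
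$$W=\delta_\sigma(\log K_*)+o(1).$$

*Proof.* See Appendix D.

Part 2 gives the privacy profile a meaning for reconstruction. Its value at $\varepsilon=\log K_*$ is the most that the adversary's ignorance can add to the error. The corridor goes from fully open to closed as $\log K_*$ crosses $1/(2\sigma^2)$, over a window of order $1/\sigma$.

## V. Ignorance Protects Short Runs with Small Batches

### A. Comparison to bounds for informed adversaries

No lower bound valid against an informed adversary can exceed $R^*(\pi)$. Consider the templates of Section III-A, with $J\to\infty$ and $J\le\min(n,N)$. Here $R^*\to0$ once $\sigma^{-2}\ge3\log J$. Theorem IV.1 still gives error $1-o(1)$ as long as
$$\sigma^{-2}\ll\min\left\{\frac{JN}{n},\ \frac{J^2N}{nB}\right\}.$$
For $n\asymp N$ and $B=1$, the tolerable value of $\sigma^{-2}$ rises from order $\log J$ to nearly $J$.

The bound is also usable at finite sizes. For $N=10^6$, $n=10^3$ and $B=\sigma=1$, it gives $R_{\mathrm{fs}}(\pi)\ge0.79$ for every distribution of unit-norm records.

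### B. Batch size one is not the worst case

By Proposition III.1, batch size is irrelevant to an informed adversary in our model. For a from-scratch adversary it can decide the outcome.

**Corollary V.1.** *Let $\sigma=0.1$, $N=j^4$ and $n=j^3$ with $j\to\infty$. Let $\pi$ be uniform on ten orthonormal vectors. For $B=1$, $R_{\mathrm{fs}}(\pi)\to1$. For $B=j^2$, $\limsup R_{\mathrm{fs}}(\pi)<10^{-9}$.*

*Proof.* See Appendix D.

Both runs use each record once at the same noise multiplier, so they carry the same DP guarantee.

## VI. Discussion & Conclusion

Whether an adversary stays ignorant depends on the size of the run. When $K_*$ is well below the data's effective rank, ignorance gives real protection, even at large privacy budgets. When $K_*$ is well above $e^{1/(2\sigma^2)}$, in the regime (2), it gives none, and noise should be calibrated against an informed adversary.

The results have several limits. Theorem IV.1 averages over orientations, so it does not cover an adversary who knows, for instance, that neighboring pixels are correlated. The attack needs intermediate gradients and, for $B>1$, position-dependent encoders. We do not claim that it is computationally efficient.

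The attack's analysis is also asymptotic and converges slowly. For accuracy $\alpha$, it asks that $\log n$ be of order $(1+\sigma^{-2})\alpha^{-2}\log(1/\alpha)$. We leave open whether a polynomial rate is possible, and whether the width formula persists when $\sigma^{-2}\asymp\log n$.

## Appendix: Proofs

We use two standard facts. First, $I(X;Y)\le\mathbb E\,\mathrm{KL}(P_{Y|X}\|Q)$ for every law $Q$. In particular, $I(X;\phi(X)+\sigma Z)\le1/(2\sigma^2)$ for every encoder. Second, the Donsker–Varadhan inequality states that $\mathbb E_Pf\le\mathrm{KL}(P\|Q)+\log\mathbb E_Qe^f$.

### A. The informed adversary

**Proof of Proposition III.1.** Giving each batch position its own block of parameters yields a separate observation $\phi(X_i)+\sigma Z$ for each record. So the infimum is at most $R^*(\pi)$.

Conversely, fix $i\in I_t$. Condition on $\omega$, the other records, and the noise of the other steps. Then $\phi_i$ is fixed, $X_i$ still has law $\pi$, and the whole transcript is a function of $\phi_i(X_i)+\sigma Z_t$. The conditional error is therefore at least $R^*(\pi)$. ∎

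### B. The lower bound

Write $X_i=Uu_i$, with the $u_i$ drawn independently from $\pi$. Draw $k$ further samples $u'_l$ from $\pi$, which take no part in training, and put $X'_l=Uu'_l$. Let $\mathcal F$ be generated by $\omega$ and all the $u_i$, $u'_l$ and $X'_l$. Let $Y=(Y_1,\dots,Y_T)$.

**Lemma 1.** *For $k\ge1$, $I(U;Y\mid\mathcal F)\le\frac n{2\sigma^2}(1+\frac Bk)$. For $k=0$, it is at most $\frac{nB}{2\sigma^2}$.*

*Proof.* Put
$$S_t=\sum_{i\in I_t}\phi_i(X_i),\qquad S'_t=\frac1k\sum_{l\le k}\sum_{i\in I_t}\phi_i(X'_l),$$
with $S'_t=0$ if $k=0$. Let $Q$ be the law of the transcript when each step releases $S'_t+\sigma Z_t$. This law depends only on $\mathcal F$. The chain rule for relative entropy gives
$$I(U;Y\mid\mathcal F)\le\frac1{2\sigma^2}\sum_t\mathbb E|S_t-S'_t|^2,$$
with the expectation taken under the true process. For $k=0$, use $|S_t|\le B$.

For $k\ge1$, condition on $U$, $\omega$ and $Y_1,\dots,Y_{t-1}$. The encoders are then fixed, and the current batch and the $X'_l$ are independent draws from $U\pi$. Hence $S_t$ and $S'_t$ are independent and have equal means. Their total variances are at most $B$ and $B^2/k$. Summing over the $n/B$ steps proves the claim. ∎

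**Lemma 2.** *If $O$ is a uniformly random orthogonal $r\times r$ matrix and $Y$ is any random variable, then $\mathbb E\|\mathbb E[O\mid Y]\|_F^2\le6I(O;Y)/r$.*

*Proof.* Write a standard Gaussian matrix in polar form, $\Gamma=OS$. The factors are independent, and $\mathbb ES=cI$ by symmetry. We have $\mathbb E\operatorname{tr}S^2=r^2$ and $\mathbb E\operatorname{tr}S^4=2r^3+r^2\le3r^3$. Hölder's inequality gives
$$r^6=(\mathbb E\operatorname{tr}S^2)^3\le(\mathbb E\operatorname{tr}S)^2\,\mathbb E\operatorname{tr}S^4\le3c^2r^5,$$
so $c^2\ge r/3$. Since $\mathbb E[\Gamma\mid O]=cO$, Jensen's inequality gives, for every matrix $A$,
$$\mathbb Ee^{\langle A,O\rangle}\le\mathbb Ee^{\langle A,\Gamma\rangle/c}\le e^{3\|A\|_F^2/(2r)}.$$
Apply Donsker–Varadhan to the posterior of $O$, with $A=\frac r3\mathbb E[O\mid Y]$. Its divergence from the prior is at least $\frac r6\|\mathbb E[O\mid Y]\|_F^2$. Now average over $Y$. ∎

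**Proof of Theorem IV.1.** Put $M=\mathbb E[U\mid Y,\mathcal F]$, so that $\|M\|_{\mathrm{op}}\le1$. Given $\mathcal F$, the matrix $U$ is known on the span of the $u'_l$. On the orthogonal complement it is a uniformly random isometry onto a known subspace. For $k<N$, Lemma 2 therefore gives
$$\mathbb E\|M\|_F^2\le k+\frac{6\,I(U;Y\mid\mathcal F)}{N-k}. \tag{3}$$

We claim that $\mathbb E\|M\|_F^2\le6K_*$. If $K_2\le2$, take $k=0$. Lemma 1 bounds (3) by $3K_2^2\le6K_2$.

Otherwise take $k=\lceil2K_2\rceil\le\frac52K_2$. If $k>N/2$, then $\|M\|_F^2\le N\le5K_2$. If $k\le N/2$, Lemma 1 bounds (3) by
$$k+6K_1+6K_2^2/k\le6K_*.$$
This proves the claim.

Each $\hat X_i$ is a function of $(Y,\omega)$, and $\mathbb E[X_i\mid Y,\mathcal F]=Mu_i$. With $\hat\Sigma=\frac1n\sum_iu_iu_i^T$, the error is thus at least
$$\frac1n\sum_i\mathbb E|X_i-Mu_i|^2=\operatorname{tr}\big(\Sigma(I-\mathbb EM^TM)\big)-\mathbb E\langle\hat\Sigma-\Sigma,M^TM\rangle. \tag{4}$$
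The first term is at least $\tau_\pi(6K_*)$ by the claim. For the second, $\mathbb E\|\hat\Sigma-\Sigma\|_F^2\le1/n$ and $\|M^TM\|_F\le\|M\|_F$. Cauchy–Schwarz bounds it by $\sqrt{6K_*/n}$. ∎

**Proof of Corollary IV.2.** Append the $n$ indicators of the events $|\hat X_i-X_i|^2\le\eta$ to $Y$. The mutual information grows by at most $n\log2$. So the bound on $\mathbb E\|M\|_F^2$ grows by at most $12n\log2/N\le9n/N$, and (4) is at least $\tau_\pi(K')-\sqrt{K'/n}$.

The conditional error of the posterior mean $Mu_i$ is at most $\eta$ when the $i$th indicator is one, and at most $1$ otherwise. If $\gamma$ is the average success probability, (4) is therefore at most $1-\gamma(1-\eta)$. Rearranging gives the result. ∎

### C. The attack

Let $v_j$ be orthonormal eigenvectors of $\Sigma$, and let $P_K$ project onto the first $K$ of them, with $P_K=I$ if $K\ge N$. The next lemma uses a change of measure of the kind found in [3], [4].

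**Lemma 3.** *For any encoder $\phi$, let $Y=\phi(X)+\sigma Z$ and $m(Y)=\mathbb E[X\mid Y]$. Then*
$$\mathbb E|(I-P_K)m(Y)|^2\le\min\{\tau_\pi(K),\Delta_\sigma(K)\}.$$

*Proof.* The first bound is Jensen's inequality.

For the second, put $f(x,y)=\langle x,(I-P_K)m(y)\rangle\in[-1,1]$. The left side equals $\mathbb Ef(X,Y)$. Under $Q=\pi\otimes\mathcal N(0,\sigma^2I)$, we have $\mathbb E_Qf^2\le\lambda_{K+1}\le1/K$.

Let $\Lambda$ be the log density of the true law of $(X,Y)$ with respect to $Q$. Under the true law and given $X$, it is $\mathcal N(s^2/2,s^2)$ with $s=|\phi(X)|/\sigma\le1/\sigma$. For $\varepsilon\ge0$, the probability $\Phi(s/2-\varepsilon/s)$ increases with $s$. Hence
$$\mathbb Ef\le\mathbb P(\Lambda>\varepsilon)+\big(\mathbb E[f^2;\Lambda\le\varepsilon]\big)^{1/2}\le\Phi\!\left(\tfrac1{2\sigma}-\sigma\varepsilon\right)+\sqrt{e^\varepsilon/K}.\qquad∎$$

Fix $\alpha\in(0,1/4)$ and put $d=\lceil(1+\sigma^{-2})/\alpha^2\rceil$. Let $G$ be a $d\times N$ matrix with independent $\mathcal N(0,1/d)$ entries. Take an $\alpha$-net $\mathcal C\subset\mathbb B^d$ of size $L\le(3/\alpha)^d$, and let $q(x)$ be a point of $\mathcal C$ nearest to $Gx$. With $G$ held fixed, write
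$$V_f(\phi)=\mathbb E\big|\mathbb E[f(X)\mid\phi(X)+\sigma Z]\big|^2.$$
Thus $R^*(\pi)=\operatorname{tr}\Sigma-\sup_\phi V_{\mathrm{id}}(\phi)$. The next lemma shows that one sketch evaluates all encoders at once.

**Lemma 4.** *There is $\zeta=\zeta(G,\pi)$ with $\mathbb E\zeta\le10\alpha$ such that $|V_q(\phi)-V_{\mathrm{id}}(\phi)|\le\zeta$ for every encoder $\phi$.*

*Proof.* Let $X'$ be a conditionally independent copy of $X$ given the observation. Then $V_f(\phi)=\mathbb E\langle f(X),f(X')\rangle$. By data processing, $I(X;X')\le1/(2\sigma^2)$.

Put $b(x,x')=\langle Gx,Gx'\rangle-\langle x,x'\rangle$. This is an average of $d$ centered Gaussian quadratic forms, each with a matrix of Frobenius norm at most one. For standard normal $g$ and $|t|\le1/4$, we have $\mathbb Ee^{t(g^2-1)}\le e^{2t^2}$. It follows that $\mathbb E_Ge^{\pm sb}\le e^{2s^2/d}$ for $s=\alpha d/4$.

For each fixed $G$, Donsker–Varadhan gives
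$$|\mathbb E\,b(X,X')|\le\zeta_1:=\frac1s\Big(\frac1{2\sigma^2}+\log\mathbb E_{\pi\otimes\pi}\big[e^{sb}+e^{-sb}\big]\Big).$$
The right side does not depend on $\phi$. By Jensen's inequality,
$$\mathbb E\zeta_1\le\frac{(2\sigma^2)^{-1}+\log2}{s}+\frac{2s}d\le4.5\alpha.$$

Next, $|q(x)-Gx|\le\alpha+(|Gx|^2-|x|^2)_+$ and $\operatorname{Var}|Gx|^2\le2/d$. So $\rho^2:=\mathbb E_\pi|q(X)-GX|^2$ satisfies $\mathbb E\rho^2\le6\alpha^2$.

Replacing $GX,GX'$ by $q(X),q(X')$ changes the expected inner product by at most $\zeta_2:=\rho\,(1+(\mathbb E_\pi|GX|^2)^{1/2})$. Cauchy–Schwarz gives $\mathbb E\zeta_2\le2\sqrt6\,\alpha$. Take $\zeta=\zeta_1+\zeta_2$. ∎

**Proof of Theorem IV.3.** Taking $\varepsilon=\frac1{16}\log n$ shows that $\Delta_\sigma(\lfloor n^{1/8}\rfloor)\to0$ under (2). We may therefore assume $K\le n^{1/8}$.

Keep $\alpha$ fixed. By (2), $L=n^{o(1)}$ and $1/\sigma=n^{o(1)}$. All error terms below are uniform in $\pi$.

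*Step 1: the learning phase.* Use the first $\lceil\alpha T\rceil$ batches. They contain $n_1$ records, where eventually $\alpha n\le n_1\le2\alpha n$. The attack outputs zero for these records.

Let $r=\lceil\sqrt n\rceil$, and let $H$ be an $r\times N$ matrix with independent $\mathcal N(0,1/r)$ entries. Put $h(x)=Hx\,\mathbf 1\{|Hx|\le2\}$. All positions use the encoder
$$x\mapsto\tfrac13\big(e_{q(x)},\ x\,h(x)^T\big),$$
where $e_z$, $z\in\mathcal C$, is the standard basis of $\mathbb R^L$. Its norm is less than one. Summing the outputs and multiplying by $3/n_1$ gives
$$\tilde p=\frac1{n_1}\sum_ie_{q(X_i)}+\xi,\qquad \hat C=\frac1{n_1}\sum_iX_ih(X_i)^T+\Xi.$$
The entries of $\xi$ and $\Xi$ are independent Gaussians of variance $9\sigma^2/(n_1B)$.

Let $p$ be the law of $q(X)$, and let $\hat p$ be a probability vector nearest to $\tilde p$ in $\ell_1$. Then
$$\mathbb E\|\hat p-p\|_1\le2\sqrt{L(1+9L\sigma^2)/n_1}=o(1). \tag{5}$$

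Let $\hat P$ project onto the column space of $\hat C$, which has dimension at most $r$. For $x,v\in\mathbb B^N$, we have $\operatorname{Var}\langle Hx,Hv\rangle\le2/r$ and $\mathbb P(|Hx|>2)\le2/(9r)$. By Cauchy–Schwarz, $\mathbb E|\langle h(x),Hv\rangle-\langle x,v\rangle|\le3/\sqrt r$. Adding the sampling error and the noise gives
$$\mathbb E|\hat CHv_j-\Sigma v_j|\le\frac3{\sqrt r}+\frac1{\sqrt{n_1}}+\frac3{\sqrt\alpha\,K_2}.$$
The vector $\hat CHv_j$ lies in the range of $\hat P$, so $\lambda_j|(I-\hat P)v_j|\le|\hat CHv_j-\Sigma v_j|$. Since $|(I-\hat P)v_j|\le1$,
$$\mathbb E\sum_{j\le K}\lambda_j|(I-\hat P)v_j|^2\le\frac{3K}{\sqrt\alpha\,K_2}+o(1). \tag{6}$$

*Step 2: choosing the encoder.* Let $p'$ be a law on $\mathcal C$, and let $\theta:\mathcal C\to\mathbb B^L$. With $z\sim p'$ and $Y=\theta(z)+\sigma Z$, put
$$V(p',\theta)=\mathbb E|\mathbb E[z\mid Y]|^2=\max_{g:\mathbb R^L\to\mathbb B^d}\mathbb E\big[2\langle z,g(Y)\rangle-|g(Y)|^2\big]. \tag{7}$$
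The integrand is at most $3$ in absolute value. So $V$ changes by at most three times the $L^1$ change in the law of $(z,Y)$.

We have $\sup_\phi V_q(\phi)=\sup_\theta V(p,\theta)$. To see this, fix any encoder and its optimal $g$ in the analogue of (7). The objective depends on $x$ only through $q(x)$ and the transmitted point. It therefore cannot decrease if, for each value of $q(x)$, we transmit a best point of the unit ball. These $L$ points span at most $L$ dimensions, and the other noise coordinates carry no information.

The attack chooses $\theta$ from a countable dense set so as to maximize $V(\hat p,\theta)$ to within $\alpha$. Put
$$\beta=\alpha\min(1,\sigma),\qquad \psi=\sqrt{1-\beta}\;\theta\circ q.$$
Shrinking moves each codeword by at most $\beta$. By Pinsker's inequality, this changes the joint law by at most $\beta/\sigma\le\alpha$ in $L^1$. Hence
$$V_q(\psi)\ge\sup_\phi V_q(\phi)-4\alpha-6\|\hat p-p\|_1.$$

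For a fresh record $X$, let $m$ be its posterior mean given $\psi(X)+\sigma Z$, with the learning phase held fixed. Lemma 4 and (5) give $\mathbb E|X-m|^2\le R^*(\pi)+24\alpha+o(1)$. Orthogonality and Lemma 3 then give
$$\mathbb E|X-P_Km|^2\le R^*(\pi)+\min\{\tau_\pi(K),\Delta_\sigma(K)\}+24\alpha+o(1). \tag{8}$$
The adversary does not know $P_Km$. It remains to estimate it.

*Step 3: the attack phase.* Each of the remaining $n_2\ge n/2$ records writes $(\psi(x),\sqrt\beta\,x)$ into the block of its batch position. The adversary obtains
$$y_i=\psi(X_i)+\sigma Z_i,\qquad\tilde X_i=X_i+\sigma\beta^{-1/2}Z'_i,$$
with independent standard Gaussian $Z_i$ and $Z'_i$.

Let $w(y)$ and $\hat w(y)$ in $\mathbb R^L$ be the posteriors of $q(X)$ under the priors $p$ and $\hat p$. The adversary can compute $\hat w$. The two joint laws of $(q(X),y)$ are at $L^1$ distance $\|\hat p-p\|_1$, and their $y$-marginals are no farther apart. Therefore
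$$\mathbb E\|\hat w(y_i)-w(y_i)\|_1\le2\,\mathbb E\|\hat p-p\|_1.$$

Put $\bar x_z=\mathbb E[X\mid q(X)=z]$, or zero if $p_z=0$. Then $m=\sum_zw_z\bar x_z$. By (5), the function $\tilde m=\sum_z\hat w_z\bar x_z$ satisfies
$$\mathbb E|\tilde m-m|^2=o(1). \tag{9}$$

Let $\mathbf X,\tilde{\mathbf X},\mathbf F,\mathbf A$ be the matrices with rows $X_i$, $\tilde X_i$, $\hat w(y_i)$ and $P_K\tilde m(y_i)$. Let $\Pi$ project onto the column space of $\mathbf F$. Then $\operatorname{rank}\Pi\le L$, $\Pi\mathbf A=\mathbf A$ and $\operatorname{rank}\mathbf A\le K$. The noise $\mathbf E=\tilde{\mathbf X}-\mathbf X$ is independent of $(\Pi,\hat P)$.

Write $[\![\mathbf M]\!]=(\mathbb E\|\mathbf M\|_F^2/n_2)^{1/2}$. We construct an output $\hat{\mathbf X}$ with
$$[\![\hat{\mathbf X}-\mathbf X]\!]\le[\![\mathbf A-\mathbf X]\!]+o(1). \tag{10}$$

*Case $K_1\ge K_2$.* Among matrices of rank at most $K$ with columns in the range of $\Pi$, let $\hat{\mathbf X}$ be nearest to $\tilde{\mathbf X}$ in Frobenius norm. Since $\mathbf A$ is a competitor,
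$$\begin{aligned}\|\hat{\mathbf X}-\mathbf X\|_F^2-\|\mathbf A-\mathbf X\|_F^2&\le2\langle\Pi\mathbf E,\hat{\mathbf X}-\mathbf A\rangle\\&\le2\sqrt{2K}\,\|\Pi\mathbf E\|_{\mathrm{op}}\big(\|\hat{\mathbf X}-\mathbf X\|_F+\|\mathbf A-\mathbf X\|_F\big).\end{aligned}$$
Thus $\|\hat{\mathbf X}-\mathbf X\|_F\le\|\mathbf A-\mathbf X\|_F+2\sqrt{2K}\|\Pi\mathbf E\|_{\mathrm{op}}$. A standard Gaussian $L\times N$ matrix has expected squared operator norm $O(L+N)$, so
$$\frac K{n_2}\mathbb E\|\Pi\mathbf E\|_{\mathrm{op}}^2=O\!\left(\frac K{\beta K_1}+\frac{KL\sigma^2}{\beta n}\right)=o(1).$$
Here we used $\beta\asymp\sigma$ and $K=o(\sigma K_1)$. This proves (10).

*Case $K_1<K_2$.* Output $\hat{\mathbf X}=\Pi\tilde{\mathbf X}\hat P$. The map $\mathbf M\mapsto\Pi\mathbf M\hat P$ is an orthogonal projection whose range contains $\mathbf A\hat P$. Hence
$$[\![\hat{\mathbf X}-\mathbf X]\!]\le[\![\mathbf A-\mathbf X]\!]+[\![\mathbf A(I-\hat P)]\!]+[\![\Pi\mathbf E\hat P]\!].$$
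The square of the last term is at most $Lr\sigma^2/(\beta n_2)=o(1)$.

Given the learning phase, $\mathbb E\,mm^T\preceq\Sigma$. So $\mathbb E|(I-\hat P)P_Km|^2$ is at most the left side of (6), which is $o(1)$ because $K=o(K_2)$. By (9), the middle term is also $o(1)$. This proves (10).

*Step 4: conclusion.* The records of the learning phase contribute at most $2\alpha$ to the error. Combining (8), (9) and (10),
$$R(\mathcal A,\pi)\le R^*(\pi)+\min\{\tau_\pi(K),\Delta_\sigma(K)\}+26\alpha+o(1).$$
The $o(1)$ term does not depend on $\pi$, so letting $\alpha\to0$ slowly enough finishes the proof. ∎

### D. The width of the corridor and the corollaries

**Proof of Corollary IV.4.** Both $R^*$ and $\tau_\pi$ are invariant under rotations. The upper bound is therefore Theorem IV.3, and $R_{\mathrm{fs}}\ge R^*$ follows from Proposition III.1.

If $6K_*\ge N$, then $\tau_\pi(6K_*)=0$. Otherwise $K_1<N$, so $N\sigma^2>\sigma\sqrt n\to\infty$. Then $K_*/n\le(N\sigma^2)^{-1}+(N\sigma^2)^{-1/2}\to0$, and Theorem IV.1 applies. ∎

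**Proof of Theorem IV.5, part 1.** If $nB/N\to\infty$, then $K_*\to\infty$. Apply Theorem IV.3 with $K=\lfloor\sqrt{K_*}\rfloor$. Taking $e^\varepsilon=\sqrt K$ shows that $\Delta_\sigma(K)\to0$.

Conversely, suppose $nB=O(N)$ along a subsequence, so that $N\to\infty$. Let $\pi$ be the point mass at a uniformly random unit vector $v$. Then $R^*(\pi)=0$. Lemma 1 with $k=0$ gives $I(v;Y,\omega)=O(N)$.

A ball of radius $\rho<1$ covers at most a fraction $\rho^{N-1}$ of the sphere. By Fano's inequality,
$$\mathbb P(|\hat X_i-v|\le\rho)\le\frac{O(N)+\log2}{(N-1)\log(1/\rho)}.$$
This is at most $1/2$ for a small constant $\rho$. Hence $W\ge\rho^2/2$ along the subsequence. ∎

**Proof of Theorem IV.5, part 2.** Put $\Psi=\Phi(\frac1{2\sigma}-\sigma\log K_*)$. By (1), it suffices to show that $W=\Psi+o(1)$. Changing $\log K_*$ by $O(\log(1/\sigma))$ changes $\Psi$ by $o(1)$. We treat the cases below along subsequences.

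*Upper bound.* If $K_*\le\sigma^{-4}$, then $\Psi\to1$, while $W\le1$. Otherwise apply Theorem IV.3 with $K=\lfloor\sigma^2K_*\rfloor$. Taking $e^\varepsilon=\sigma K\ge1$ gives $\Delta_\sigma(K)\le\Psi+o(1)$.

*Lower bound.* If $\log K_*\ge\sigma^{-2}$, then $\Psi\to0$, while $W\ge0$. Otherwise put $J=\lceil\max(K_*,1)/\sigma\rceil$. By (2), $J=n^{o(1)}$ and $N\ge n/(\sigma^2K_*)\ge n^{1-o(1)}$. So eventually $J\le N$.

Let $\pi$ be uniform on $e_1,\dots,e_J$. Then $\tau_\pi(6K_*)\ge1-6\sigma$ and $K_*/n\to0$. By Theorem IV.1, every attack has error at least $1-o(1)$ on some rotation of $\pi$.

An informed adversary can observe $X+\sigma Z$. Put $\ell=\log(J/\sigma)$. It outputs $e_j$ if $j$ is the only one of the first $J$ coordinates above $\sigma\sqrt{2\ell}$, and zero otherwise. Some wrong coordinate exceeds the threshold with probability at most $Je^{-\ell}=\sigma$. Since $\sqrt{2\ell}\le\frac1{2\sigma}+\sigma\ell$, the correct coordinate exceeds it with probability
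$$\Phi\!\left(\tfrac1\sigma-\sqrt{2\ell}\right)\ge\Phi\!\left(\tfrac1{2\sigma}-\sigma\ell\right)\ge\Psi-o(1).$$
Therefore $R^*(\pi)\le1-\Psi+o(1)$, and the same holds for every rotation of $\pi$. Subtracting gives $W\ge\Psi-o(1)$. ∎

**Proof of Corollary V.1.** For $B=1$, we have $K_*\to0$, and Theorem IV.1 gives $R_{\mathrm{fs}}(\pi)\to1$.

For $B=j^2$, we have $n/B=nB/N=j$. Theorem IV.5 then gives $R_{\mathrm{fs}}(\pi)\le R^*(\pi)+o(1)$. Choosing the template with the largest inner product with $X+\sigma Z$ fails with probability at most $9\Phi(-10/\sqrt2)$, and a failure costs $2$. Hence $R^*(\pi)\le9e^{-25}<10^{-9}$. ∎
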